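# Select, Route, or Cross? The Label Cost of Choosing a Test-Time Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified policy selection chooses among $K$ configurations of a test-time adaptive re-ranker at a label cost that grows like $\log K$. We ask whether this factor is necessary for the Poincaré-ball feedback update on which that procedure was studied. We prove three results.

First, routing cannot remove it. Consider one gradient step, a fixed anchor depth and reciprocal rank at a cutoff $k\ge4$. On pools of size linear in $K$, every procedure that deploys a step size, or any label-free gate over step sizes, needs $\Omega(\epsilon^{-2}\log K)$ labeled queries to reach regret $\epsilon$.

Second, leaving the update path removes it. Adapt with three step sizes, join the four query points in alternating pairs by geodesics, and rank from the crossing point. If each pool has at most $R$ relevant documents, such an action can be learned and certified from $O(\epsilon^{-2}\log(kR/\delta))$ queries at risk $\delta$. This holds for every monotone top-$k$ utility, whatever the grid and pool sizes. Centerpoints extend it to any fixed number of steps, with larger constants.

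Third, for one step and reciprocal rank at a fixed cutoff, both rates are optimal.

## 1 Introduction

Anonymous (2027) show that the verdict on test-time query adaptation can reverse when the step size changes. Their remedy, certified policy selection (CPS), places several step sizes and gates in an action set. It replaces the deployed system only when labels certify a gain, and its regret is of order $\sqrt{\log(K/\delta)/n}$ for $K$ candidates and $n$ labeled queries. The step sizes all come from one scalar, so the $\log K$ looks like slack in a union bound. We show that it is a real cost of skipping, adapting or routing, and that a different kind of action avoids it.

Two rankings illustrate the reason. Suppose that documents $y_1$ and $y_2$ may be relevant, and that irrelevant documents, written $\bullet$, pass by as the step size grows. Each step size produces
$$(y_1,\bullet,\bullet,y_2)\qquad\text{or}\qquad(\bullet,y_1,y_2).$$
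Neither ranking dominates the other, so a gate has to learn when to use which. The ranking $(y_1,y_2)$ dominates both, but no step size produces it. A query point inside the curve traced by the update does.

Our contributions are:

- **Routing pays for the grid (Theorem 1).** For one step of the original update, any grid supports a lower bound matching the $\log K$ of CPS. It uses three dimensions, pools of size $2K+O(1)$ and one relevant document per query. It covers gates that read any label-free signal and use step sizes off the grid.
- **Crossing does not (Propositions 1–2, Theorem 2).** A single query vector built from a few adapted queries competes with every grid step size, for every monotone utility. Safety holds in finite samples. For a fixed number of steps and anchors, the regret bound involves neither the grid size, the pool size nor the embedding dimension.
- **The label budget (Corollary 1).** For one step and reciprocal rank at fixed $k\ge4$, the worst case over grids with pools of $N$ documents is $\Theta(\epsilon^{-2}\log(N/\delta))$ for selection and for routing. It is $\Theta(\epsilon^{-2}\log(R/\delta))$ for a query vector and for unrestricted re-ranking.

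These are worst-case results, and we report no experiments.

## 2 Problem Setup

**Conditions and utilities.** A *condition* is a distribution over labeled queries. Each consists of a query, a pool of documents in the retriever's order, and relevance labels, with at most $R$ relevant documents. An *action* $a$ ranks the pool without seeing its labels. Its utility is $U_a\in[0,1]$ and its value is $V(a)=\mathbb E\,U_a$. A procedure sees $n$ i.i.d. labeled queries and either keeps the incumbent $b$ or deploys another action.

A utility is *monotone at cutoff $k$* if it cannot decrease when every relevant document in the top $k$ keeps or improves its rank. Reciprocal rank, average precision, recall and nDCG at $k$ are monotone.

**Geometry.** An embedding $v$ is mapped to the Poincaré ball by the exponential map at the origin. Documents are ranked by distance to the query, with ties broken by index. We use Klein coordinates, in which geodesics are straight segments:
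$$p(v)=\tanh(2\|v\|)\frac{v}{\|v\|},\qquad \cosh \operatorname{dist}(p,x)=\frac{1-\langle p,x\rangle}{\sqrt{1-\|p\|^2}\sqrt{1-\|x\|^2}}. \tag{1}$$

**Adaptation.** We use the update of Anonymous (2027). The anchors $\mathcal P$ are the retriever's top $m$ documents. The negatives $\mathcal M$ are the 20 non-anchors nearest to the unadapted query. With $f_x(\omega)=-\operatorname{dist}(p(v+\omega),x)$, the offset $\omega$ starts at zero and takes $T$ plain gradient steps of size $\eta$ on
$$\mathcal J(\omega)=-\log\frac{\sum_{x\in\mathcal P}e^{f_x(\omega)/\tau}}{\sum_{x\in\mathcal P\cup\mathcal M}e^{f_x(\omega)/\tau}}+\beta\sum_{x\in\mathcal M}\operatorname{softplus}(\xi+f_x(\omega))+\kappa\|\omega\|^2. \tag{2}$$
The constants $\tau>0$, $\beta\ge0$, $\xi$ and $\kappa$ are arbitrary. We set $\nabla f_x=0$ where the query coincides with $x$.

Except in Proposition 2, $m$ is fixed and $T=1$. The adapted query is then $p_\eta=p(v+\eta u)$, where $u=-\nabla\mathcal J(0)$.

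**Selecting and routing.** Fix a grid $0=\eta_0<\eta_1<\dots<\eta_K$. The action $\mathrm{All}_\eta$ ranks from $p_\eta$, Skip is $\mathrm{All}_0$, and Upstream is the retriever's order. A *selector* deploys one $\mathrm{All}_{\eta_j}$. A *router* chooses, separately for each query, either Upstream or $\mathrm{All}_\eta$ for some real $\eta\ge0$. Its choice may be any randomized function of label-free information.

## 3 Can Routing Save Labels?

All proofs are in Appendix A. The offset moves along a straight line in the tangent space, but the query point generally does not follow a geodesic.

**Lemma 1 (The path is convex).**

*(i) The query points at which one document precedes another form an open or closed half-space of the Klein ball, possibly empty or the whole ball.*

*(ii) If $e_1<e_2<e_3<e_4$, the segments $[p_{e_1},p_{e_3}]$ and $[p_{e_2},p_{e_4}]$ meet.*

*(iii) Let $u,v$ be linearly independent and $e<e'$. Some affine function has a value at $p_\eta$ that is positive for $\eta\in(e,e')$, zero at $e$ and $e'$, and negative otherwise.*

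By (i) and (ii), two documents exchange places at most twice along the path. Part (iii) lets a document lead on one prescribed interval and nowhere else. The next lemma inserts such documents without changing the gradient.

**Lemma 2 (Realization).** *There are a query, $m$ anchors and 20 negatives in dimension three, with $u,v$ linearly independent, that have the following property. Given a compact interval $I\subset(0,\infty)$ and finitely many affine functions $\psi_i$, one can add a document for each $\psi_i$ so that:*

*(i) at $\eta=0$ the order is anchors, negatives, added documents;*

*(ii) for $\eta\in I$, the added documents precede all anchors and negatives;*

*(iii) for every $\eta\ge0$, the added documents appear in decreasing order of $\psi_i(p_\eta)$.*

*All embeddings have norm below one.*

We give the retriever the order in (i), so that Upstream equals Skip. This is the self-adaptation setting of Anonymous (2027).

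**Theorem 1 (Routing lower bound).** *Let the utility be reciprocal rank at $k\ge4$. Fix any grid and $0<\epsilon\le1/31$. There are $K$ conditions with the same label-free distribution, pools of $2K+k+m+22$ documents and one relevant document per query, such that:*

*(i) in condition $j$, $V_j(\mathrm{All}_{\eta_j})-V_j(\mathrm{Skip})=\epsilon$;*

*(ii) every procedure that maps $n$ labeled queries to a router $\hat a$ satisfies*
$$\frac1K\sum_{j=1}^K\mathbb E_j\big(V_j(\hat a)-V_j(\mathrm{Skip})\big)_+\le\frac{\epsilon\,e^{69n\epsilon^2}}{\sqrt K}.$$

*In particular, gaining $\epsilon/2$ with probability $1/2$ in every condition requires $n\ge\ln(K/16)/(138\epsilon^2)$.*

The procedure may know the unlabeled distribution exactly, and it need not certify anything. With one relevant document, average precision equals reciprocal rank, so the theorem covers it too.

## 4 Certified Crossing

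For indices $0<j_1<j_2<j_3$, let $\mathrm{Cross}(j_1,j_2,j_3)$ rank from the point
$$[p_0,\,p_{\eta_{j_2}}]\cap[p_{\eta_{j_1}},\,p_{\eta_{j_3}}]. \tag{3}$$
The point exists by Lemma 1. If the path is straight, we take $p_{\eta_{j_2}}$. Serving this action requires one gradient evaluation and one intersection of segments.

There are more crossings than step sizes. Their advantage is that a short list of them, read off the labeled sample, dominates every step size on that sample.

**Dominating lists.** An action set $\mathcal A$ has *dominating lists of exponent $w$* if there is a decoder with two properties:

- It maps $w$ labeled queries, together with one of at most $(2kR)^w$ messages, to an action.
- For every nonempty sample $S$ and every $a\in\mathcal A$, some action $c$ decoded from a tuple in $S^w$ has $U_c\ge U_a$ on every query of $S$.

We write $\mathcal C(S)$ for the list of all decoded actions, so $|\mathcal C(S)|\le(2kR|S|)^w$. Throughout this section the utility is monotone at cutoff $k$.

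**Proposition 1 (Three step sizes suffice).**

*(i) For any grid, $\{\mathrm{All}_{\eta_j}\}_j$ has dominating lists of exponent 3, consisting of crossings and grid step sizes.*

*(ii) Suppose instead that the query moves monotonically along a geodesic as $\eta$ grows, as under one Riemannian gradient step. Then exponent 1 suffices, using grid step sizes only.*

**Proposition 2 (More steps, and gates).**

*(i) Take any finite set of configurations $(m,T,\eta,\tau,\beta,\xi,\kappa)$ with $m\le m_0$ and $T\le T_0$. It has dominating lists whose exponent depends only on $(m_0,T_0)$. Each listed action ranks from a centerpoint of at most $t(m_0,T_0)$ adapted queries.*

*(ii) Suppose $\mathcal A$ has exponent $w$, and fix a real label-free signal $z$. The set of all threshold routes on $z$ between two members of $\mathcal A\cup\{\mathrm{Upstream}\}$ has exponent $2w+3$.*

Running CPS on a single list would leave a $\log n$ inside the square root of the regret. Algorithm 1 avoids it by using lists of increasing size and certifying along paths through them.

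> **Algorithm 1: Certified crossing**
>
> **Input:** incumbent $b$, a decoder of exponent $w$, $n\ge4$ labeled queries, risk $\delta\in(0,1)$.
>
> 1. For $j=0,\dots,J=\lfloor\log_2(n/2)\rfloor$, let $\mathcal C_j$ be the list decoded from the first $2^j$ queries. Put $\lambda_j=2w\ln(2^{j+2}kR/\delta)$.
> 2. Draw an edge into each $c\in\mathcal C_j$ from $b$ and, if $j\ge1$, from each member of $\mathcal C_{j-1}$.
> 3. For each edge $e=(c',c)$ into level $j$, compute the mean $\bar\Delta_e$ and sample variance $\hat s_e^2$ of $U_c-U_{c'}$ on the last $n'=\lceil n/2\rceil$ queries. Give it the weight
> $$\ell_e=\bar\Delta_e-\hat s_e\sqrt{6\lambda_j/n'}-14\lambda_j/(n'-1).$$
> 4. Find the heaviest path from $b$. Deploy its endpoint if its weight is positive, and otherwise keep $b$.

**Theorem 2 (Safety and regret without the grid).** *Suppose $\mathcal A$ has dominating lists of exponent $w$. Fix $a\in\mathcal A$, let $\sigma\in(0,1]$ bound the standard deviation of $U_a-U_b$, and put*
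$$\Lambda=w\ln\frac{4wkR}{\delta\sigma}.$$
*With probability at least $1-\delta$, the output $\hat c$ of Algorithm 1 satisfies both:*

*(i) Safety. Either $\hat c=b$ or $V(\hat c)>V(b)$.*

*(ii) Rate. $V(a)-V(\hat c)\le C\big(\sigma\sqrt{\Lambda/n}+\Lambda/n\big)$, where $C$ is an absolute constant.*

The algorithm does not use $a$ or $\sigma$. For one step, $w=3$ covers all grid step sizes, and $w=9$ also covers every threshold gate on a signal. In the CPS bound, the number of candidates is thus replaced by $kR/\sigma$, up to the constant, and the separate term for fitting a gate disappears. Taking $\sigma=1$ gives regret $O(\sqrt{\log(2kR/\delta)/n})$.

## 5 The Label Budget

The remaining dependence on $R$ and $\delta$ is necessary, whatever is deployed.

**Proposition 3 (Lower bound for all re-rankers).** *Let the utility be reciprocal rank at $k\ge2$, and let $\epsilon\le1/16$ and $\delta\le1/8$. Consider a procedure that may deploy any action and must come within $\epsilon$ of the best grid step size with probability $1-\delta$.*

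*(i) On pools of $2K+m+20$ documents with $K$ relevant, it needs $n\ge\ln(K/16)/(64\epsilon^2)$.*

*(ii) For $K=2$, on pools of $m+22$ documents with one relevant, it needs $n\ge\ln(1/(4\delta))/(384\epsilon^2)$.*

Take Skip as the incumbent. Say that a procedure *succeeds* if its output is no worse than Skip and is within $\epsilon$ of the best grid step size. The *label budget* of a type of deployment is the least $n$ such that, for every finite grid, some procedure of that type succeeds with probability $1-\delta$. This must hold in every condition with at most $N$ documents and $R$ relevant documents per pool.

**Corollary 1 (Optimal budgets).** *Consider one step and reciprocal rank at $k\ge4$. Let $N\ge2(k+m+24)$, $1\le R\le N$, $\epsilon\le1/62$ and $\delta\le1/8$. Up to factors depending only on $k$, the label budgets are:*

| What is deployed | Label budget |
|---|---|
| One step size | $\epsilon^{-2}\ln(N/\delta)$ |
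| Any router | $\epsilon^{-2}\ln(N/\delta)$ |
| One step size or one crossing | $\epsilon^{-2}\ln(R/\delta)$ |
| Any re-ranker | $\epsilon^{-2}\ln(R/\delta)$ |

With one relevant document per query, the first two budgets grow without bound in $N$, while the last two do not depend on it. The gap comes from the bending of the path. By Proposition 1(ii) and Theorem 2, a selector attains the smaller rate when the step is geodesic.

## 6 Related Work

**Tuning from data.** Gupta & Roughgarden (2017) posed step-size selection as a learning problem. Balcan et al. (2021) bound the pseudo-dimension of a one-parameter family by the logarithm of its number of pieces, which gives the upper bound in the first row of Corollary 1. Sharma (2026) proves shattering lower bounds for step sizes on constructed piecewise objectives. Such capacity bounds concern uniform estimation over the family. They do not decide what a router or a combination of outputs can achieve.

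**Improper learning.** The closest precedent is Daniely & Shalev-Shwartz (2014). They show that some multiclass classes can only be learned improperly, and that compression saves a logarithm of the number of labels for linear classes. Our passing documents adapt their device of hypothesis-specific labels, which goes back to Daniely et al. (2011).

Cohen et al. (2025), Pabbaraju (2026) and Li et al. (2026) give nearly optimal multiclass rates for arbitrary label sets, under the zero-one loss. For that loss an improper learner may output any label, so these results do not separate routing from unrestricted prediction. Theorem 1 gives such a separation for rankings. Theorem 2 handles nonlinear utilities of several relevant documents, and with Proposition 1 it deploys an ordinary query vector.

**Tools.** Most ingredients are borrowed.

- Crossing chords are used to build weak nets (Alon et al., 2008). Radon points have been used to aggregate models (Kamp et al., 2017), and centerpoints to learn rankings from counterexamples (Alon et al., 2026).
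- Dominating lists are a form of sample compression (Littlestone & Warmuth, 1986). We turn them into one-sided covers as Cohen et al. (2025) do.
- Proposition 2 combines the minimax argument of Moran & Yehudayoff (2016) with branching on violated constraints, in the spirit of Matoušek (1995).
- Ashkezari & Ben-David (2026) note, for online learning, that one-sided covers lack the distance bounds that chaining needs. In our i.i.d. setting it is enough to stop the chain once it overtakes the comparator.
- The deployment rule follows Thomas et al. (2015) and CPS.

## 7 Limitations and Conclusion

**Limitations.** Theorem 1 concerns one step and one anchor depth. It does not cover routers that mix several depths or step counts, and its score margins shrink as $K$ grows. The separation is logarithmic, so we claim no practical gain at 24 configurations and 50 documents. The lists have polynomial size of high degree, and the exponent in Proposition 2(i) is not explicit. We do not show that the dependence on $k$ is optimal.

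**Conclusion.** For the one-step update, the $\log K$ in certified selection cannot be removed by a better confidence bound or a better gate. It can be removed by deploying a query point that no step size produces. For reciprocal rank at a fixed cutoff, the resulting label budget is optimal among all re-rankers.

## A Proofs

### A.1 Lemma 1

(i) By (1), documents appear in increasing order of the cost
$$h_x(p)=\sqrt{1+\|Z_x\|^2}-\langle p,Z_x\rangle,\qquad Z_x=x/\sqrt{1-\|x\|^2}. \tag{4}$$
This cost is affine in $p$. The index decides whether the half-space is open or closed.

(ii) and (iii). If $u,v$ are dependent, $p_\eta$ is constant or moves monotonically along a diameter. Then $p_{e_2}$ lies on both segments.

Otherwise, work in the plane spanned by $u,v$. The line $v+\eta u$ has equation $\langle\cdot,\nu\rangle=r$ for a unit vector $\nu$ and some $r>0$. The inverse of the map in (1) is $p\mapsto p/(2G(p))$, where
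$$G(p)=\Big(\int_0^1\frac{dt}{1-t^2\|p\|^2}\Big)^{-1}=\min_{\int_0^1 f=1}\int_0^1(1-t^2\|p\|^2)f(t)^2\,dt.$$
The second equality is Cauchy–Schwarz, and the minimum is attained. Each function under the minimum is strictly concave in $p$, so $G$ is strictly concave.

The path therefore lies in the zero set of the strictly convex function $F(p)=\langle p,\nu\rangle-2rG(p)$, and $F(0)<0$. Its points are extreme points of the convex set $\{F\le0\}$, which has the origin in its interior. Their polar angle is that of $v+\eta u$, which is strictly monotone in $\eta$.

Hence any finitely many path points are the vertices of a convex polygon, in the order of $\eta$. The diagonals of a convex quadrilateral cross, which gives (ii). The line through one diagonal strictly separates the other two vertices, which gives (iii). □

### A.2 Lemma 2

Put the query at $p_0=(\frac14,0,0)$, the anchors at $x_+=(\frac12,\frac12,0)$ and the negatives at $x_-=(\frac12,-\frac12,0)$. Give the anchors the smallest indices. Superscripts denote coordinates.

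*The path.* By (1), the gradient of $-\operatorname{dist}(\cdot,x_\pm)$ at $p_0$ is a positive multiple of
$$(1-\|p_0\|^2)x_\pm-(1-\langle p_0,x_\pm\rangle)p_0=(\tfrac14,\pm\tfrac{15}{32},0).$$
On the first axis, the Jacobian of $p(\cdot)$ is diagonal and positive. By symmetry, $\nabla f_\pm(0)=(A,\pm B,0)$ with $A,B>0$. Differentiating (2) gives
$$u=\frac{20}{(m+20)\tau}(\nabla f_+-\nabla f_-)-20\beta\operatorname{sigmoid}(\xi+f_-)\nabla f_-.$$
So $u^{(1)}\le0$, $u^{(2)}>0$ and $u^{(3)}=0$. In particular, $u,v$ are independent.

Let $\eta>0$. Then $p_\eta^{(2)}>0$, so the anchors precede the negatives. We also have $p_\eta^{(1)}<\frac14$. To see this, put $v'=v+\eta u$. The claim is clear if $v'^{(1)}\le0$. Otherwise, since $\tanh(2r)/r$ is strictly decreasing,
$$p_\eta^{(1)}<\tanh(2v'^{(1)})\le\tanh(2v^{(1)})=\tfrac14.$$

*The added documents.* Choose $t$ with $\max_{\eta\in I}p_\eta^{(1)}<t<\frac14$. On the plane $p^{(3)}=0$, prescribe the costs
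$$h_i(p)=h_{x_+}(p)+\zeta\,(p^{(1)}-t)-\zeta^2\psi_i(p).$$
For small $\zeta>0$ they satisfy (i)–(iii). By (i), the added documents do not enter (2), so $u$ is unchanged.

To realize these costs, write $h_i(p)=a_i-\langle p,W_i\rangle$ with $W_i\in\mathbb R^2$. Then
$$a_i=\sqrt2-\zeta t+O(\zeta^2),\qquad W_i=(2^{-1/2}-\zeta,\;2^{-1/2})+O(\zeta^2).$$
It follows that $a_i^2-1-\|W_i\|^2=2\sqrt2\,\zeta(\frac12-t)+O(\zeta^2)>0$. By (4), the document with
$$Z=\Big(W_i,\sqrt{a_i^2-1-\|W_i\|^2}\Big)$$
has cost $h_i$ on the plane. It tends to $x_+$ as $\zeta\to0$. Since $\|x_+\|<\tanh2$, all embeddings have norm below one. □

### A.3 Theorem 1

*Pools.* Choose $0<e_0<\eta_1<e_1<\dots<\eta_K<e_K$, and let $I=[e_0,e_K]$. For $j\ge1$, *arc $j$* is $[e_{j-1},e_j]$, and $\chi_j$ is its function from Lemma 1(iii). *Arc 0* is $[0,\infty)\setminus I$, and $\chi_0$ is minus the function of $I$. Each $\chi_j$ is nonnegative on arc $j$ and negative at every grid point $\eta_i$ with $i\ne j$.

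A *high visitor* of arc $j$ is a document with $\psi=2+M\chi_j$. A *middle visitor* has $\psi=\gamma(\gamma+\chi_j)$. Take $M$ large and $\gamma>0$ small, so that both are negative at all the other grid points and a middle visitor is below 1 at $\eta_j$.

For $s\in\{\pm1\}^K$, apply Lemma 2 to the following documents:

- $y_1$ with $\psi=1$, and $y_2$ with $\psi=0$;
- $k$ high visitors of arc 0;
- for each $j$ with $s_j=+1$, two middle visitors of arc $j$;
- for each $j$ with $s_j=-1$, one high visitor of arc $j$ and one document with $\psi=-1$.

Let $y_0$ be the first anchor. On $I$, more than $k$ added documents precede it. The reciprocal ranks at $k$ of $(y_0,y_1,y_2)$ are therefore bounded coordinatewise as follows, with equality at the grid points.

| Step size | Type | Bound |
|---|---|---|
| in arc 0 | $0$ | $(1,0,0)$ |
| in arc $j$, with $s_j=+1$ | $+1$ | $(0,1,\frac14)$ |
| in arc $j$, with $s_j=-1$ | $-1$ | $(0,\frac12,\frac13)$ |

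A point shared by two arcs obeys both bounds, and we assign it to the lower arc.

*Labels.* In every condition, $s$ is uniform. In condition $j$, the relevant document is $y_0$, $y_1$ or $y_2$ with probabilities
$$\tfrac1{19}\big[(5,2,12)+\epsilon s_j\,(22,62,-84)\big].$$
Given $s$, the three rows of the table have expected utilities
$$\frac{5+22\epsilon s_j}{19},\qquad\frac{5+41\epsilon s_j}{19},\qquad\frac{5+3\epsilon s_j}{19}.$$
So a step size of type $g$ gains at most $\epsilon gs_j$ over Skip, with equality on the grid. The step size $\eta_j$ has type $s_j$, which proves (i).

*Routers.* Let $g(s)\in[-1,1]$ be the expected type chosen by a router, and put $\hat g_j=\mathbb E[g(s)s_j]$. Its gain in condition $j$ is at most $\epsilon\hat g_j$. The $s_j$ are orthonormal, so $\sum_j\hat g_j^2\le1$.

Let $\mathbb E_0$ refer to the condition with $\epsilon=0$, and let $L_j$ be the likelihood ratio of the sample under condition $j$. Then
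$$\mathbb E_0L_j^2=\Big(1+\frac{\epsilon^2}{19}\Big(\frac{22^2}5+\frac{62^2}2+\frac{84^2}{12}\Big)\Big)^n\le e^{138n\epsilon^2}.$$
For the learned router, Cauchy–Schwarz gives
$$\frac1K\sum_j\mathbb E_j|\hat g_j|\le\Big(\frac1K\sum_j\mathbb E_0L_j^2\Big)^{1/2}\Big(\frac1K\,\mathbb E_0\sum_j\hat g_j^2\Big)^{1/2}\le\Big(\frac{\max_j\mathbb E_0L_j^2}{K}\Big)^{1/2}. \tag{5}$$
This proves (ii). Gaining $\epsilon/2$ with probability $1/2$ makes the left side of (ii) at least $\epsilon/4$, which gives the last claim. □

In these pools, every document other than $y_1$ precedes $y_2$ at no more than one grid point. For each such document, one segment in (3) therefore has $y_2$ ahead at both ends. So every crossing begins with $(y_1,y_2)$, as described in Section 1.

### A.4 Proposition 1

Fix a sample $S$ and a reference action. Call $(q,y,x)$ *protected* if $q\in S$, the document $y$ is relevant and in the reference top $k$, and the reference puts $y$ before $x$. A query point is *good* for the triple if it puts $y$ before $x$, and *bad* otherwise.

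An action that is good for all protected triples ranks each such $y$ at least as high as the reference does. By monotonicity, it dominates the reference on $S$. If no triple is protected, every action dominates, so we assume that one is. Invalid descriptions decode to Skip.

(i) *Decoder.* Let $\operatorname{next}(j;q,y,x)$ be the least grid index above $j$ at which $y$ precedes $x$, or $\infty$ if there is none. Start from $j_0=0$ and read three instructions. Instruction $t$ takes one of two forms:

- "Stay" sets $j_t=j_{t-1}$.
- A query $q$, a relevant document $y$ and a number $r\le k$ set $j_t$ to the $r$-th largest of the values $\operatorname{next}(j_{t-1};q,y,x)$, $x\ne y$.

Output $\mathrm{Cross}(j_1,j_2,j_3)$ if $0<j_1<j_2<j_3$, and $\mathrm{All}_{\eta_{j_3}}$ otherwise. There are at most $(kR+1)^3$ messages.

*Encoder.* Let the reference have index $j^*$. If $j_{t-1}=j^*$, stay. Otherwise, let $j_t$ be the maximum of $\operatorname{next}(j_{t-1};\cdot)$ over protected triples, so that $j_{t-1}<j_t\le j^*$.

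Suppose the maximum is attained at $(q,y,x)$. Any $x'$ with a larger value for $(q,y)$ gives an unprotected triple, so $x'$ precedes $y$ at $j^*$. There are at most $k-1$ such documents. Hence some $r\le k$ describes $j_t$.

*Domination.* If the encoder ever stays, the output is the reference itself. Otherwise $0=j_0<j_1<j_2<j_3\le j^*$. Fix a protected triple. By construction, each window $(j_{t-1},j_t]$ contains a good index $i_t$.

Suppose two of the four indices, $j_l<j_t$, were bad. Then $j_l<i_t<j_t<j^*$ would be bad, good, bad and good. By Lemma 1(i), the segment joining the bad points is bad and the segment joining the good points is good. By Lemma 1(ii) they meet, a contradiction.

So at most one of $j_0,\dots,j_3$ is bad. One segment in (3) has two good endpoints, and the crossing point is good.

(ii) Use one instruction, starting from $j_0=-1$, and output $\mathrm{All}_{\eta_{j_1}}$. Each protected triple is good at some index at most $j_1$, and also at $j^*\ge j_1$. The path is straight, so the triple is good at $j_1$. □

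### A.5 Proposition 2

(i) Order the configurations. Let $B_\phi$ be the set of triples $(q,y,x)$ for which configuration $\phi$ is bad.

*Dimensions.* The gradient of $f_x$ lies in the span of $x$ and the current query. For each query, all adapted points therefore lie in the span of $v$, the retriever's top $m_0$ documents and the scorer's top $m_0+20$. This span has dimension at most $D=2m_0+21$.

For fixed $(m,T)$, membership in $B_\phi$ depends on five real hyperparameters, a tie-breaking bit and $m+23$ vectors. By rotation invariance, these vectors can be taken in $\mathbb R^{m+23}$. The relation is definable in the real field with exponentiation, and every such definable family has finite VC dimension (Wilkie, 1996; Laskowski, 1992). Taking a finite union over $(m,T)$, the family $\{B_\phi\}$ has VC dimension at most some $d=d(m_0,T_0)$.

Put $\gamma=1/(3(D+1))$. We use three standard facts (Vapnik & Chervonenkis, 1971; Matoušek, 2002).

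- *Nets.* For some $L=L(d,\gamma)$, every distribution on triples has $L$ points in its support that meet every $B_\phi$ of mass above $\gamma$.
- *Approximations.* The dual family has VC dimension below $2^{d+1}$. So for some $t=t(d,\gamma)$, every distribution on configurations has a multiset of $t$ points in its support that approximates each triple's probability of being bad to within $\gamma$.
- *Centerpoints.* Any $t$ points in dimension $D$ have a point in their convex hull such that every closed half-space containing it contains at least $t/(D+1)$ of them.

*Describing configurations.* Given $L$ protected triples, name their pairs $(q,y)$ and start with $F=\emptyset$. Let $\phi_F$ be the first configuration that puts every named $y$ in its top $k$ and is good for all triples in $F$. If $\phi_F$ is bad for one of the $L$ given triples, add that triple to $F$ and repeat.

The reference configuration remains feasible throughout, so $\phi_F$ exists. After at most $L$ additions, it is good for all $L$ triples. Each addition is one of the at most $L(k-1)$ triples with a named pair for which $\phi_F$ is bad. The result is therefore described by $L$ queries and one of at most $(RLk)^L$ messages. Let $\Phi_S$ be the set of all configurations with such a description.

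*Combining them.* By the net property, for every distribution on protected triples, some $\phi\in\Phi_S$ is bad on mass at most $\gamma$. By the minimax theorem, some distribution on $\Phi_S$ is bad for each protected triple with probability at most $\gamma$. Approximate it by $t$ configurations. Each protected triple is then bad for at most $2\gamma t<t/(D+1)$ of them.

On each query, rank from the lexicographically first centerpoint of the $t$ adapted points. Suppose it were bad for a protected triple. By Lemma 1(i), a closed half-space containing it would be bad, and hence so would at least $t/(D+1)$ of the points. This is impossible, so the action dominates the reference.

The description uses $tL$ queries and at most $(RLk)^{tL}$ messages. Thus $w=tL\lceil1+\log_2L\rceil$ suffices.

(ii) Adding Upstream costs one message, so exponent $w+1$ suffices for each branch. After exchanging branches if necessary, a threshold gate is $\mathbb 1[z>t]$ or $\mathbb 1[z\ge t]$. On $S$ it either agrees with $\mathbb 1[z>z(q)]$ for some $q\in S$, or it always fires. In the first case, describe $q$ and a dominating action for each branch. In the second, use the same dominating action in both branches. The exponent is $2(w+1)+1$. □

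### A.6 Theorem 2

Note that $|\mathcal C_j|\le e^{\lambda_j/2}$ and $e^{-\lambda_j/2}\le\delta2^{-j-2}$.

*Step 1: one-sided covers.* Let $\alpha_j=2\lambda_j/2^j$. Let $c_j\in\mathcal C_j$ dominate $a$ on the first $2^j$ queries. We claim that, with probability at least $1-\delta/2$,
$$\Pr(U_{c_j}<U_a)\le\alpha_j\quad\text{for all }j. \tag{6}$$
This is trivial when $\alpha_j\ge1$. Otherwise $2^j\ge2w$. Fix a tuple of sample positions and a message. The decoded action is independent of the other queries, of which there are at least $2^j-w$. It violates (6) and still dominates $a$ on those queries with probability at most $e^{-\alpha_j(2^j-w)}\le e^{-\lambda_j}$. A union bound over descriptions and levels proves the claim.

*Step 2: edge bounds.* Take $n'$ i.i.d. variables in $[-1,1]$ with mean $\theta$ and standard deviation $s$. Theorems 4 and 10 of Maurer & Pontil (2009) give, with probability at least $1-5e^{-L}$,
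$$|\bar\Delta-\theta|\le\hat s\sqrt{\frac{2L}{n'}}+\frac{14L}{3(n'-1)},\qquad \hat s\le s+2\sqrt{\frac{2L}{n'-1}}.$$
Condition on the lists, and apply this with $L=3\lambda_j$ to the at most $e^{\lambda_j}$ edges into level $j$. The total failure probability is at most $\sum_j5e^{-2\lambda_j}\le\delta/2$. Since $n'\ge n/2$ and $n'-1\ge n/4$, every such edge $e=(c',c)$ then satisfies
$$0\le V(c)-V(c')-\ell_e\le7\operatorname{sd}(U_c-U_{c'})\sqrt{\lambda_j/n}+216\lambda_j/n. \tag{7}$$
Work on the events (6) and (7). By telescoping, the weight of a path is at most the gain of its endpoint over $b$. This proves (i). It also shows that $V(\hat c)-V(b)$ is at least the weight of every path.

*Step 3: a heavy path.* Put $g_l=V(c_l)-V(a)$. By (6), $g_l\ge-\alpha_l$ and
$$\mathbb E(U_{c_l}-U_a)^2\le\mathbb E|U_{c_l}-U_a|\le g_l+2\alpha_l.$$
Fix $i\le J$. Let $j$ be the first index $l\ge i$ with $g_l\ge0$, or $J$ if there is none. Writing $\rho_l=\operatorname{sd}(U_{c_l}-U_a)$, we have
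$$\rho_l\le\sqrt{2\alpha_l}\quad(i\le l<j),\qquad\rho_j\le\sqrt{2\alpha_j}+\sqrt{(g_j)_+}.$$
Consider the path $b\to c_i\to\dots\to c_j$. Its first edge has standard deviation at most $\sigma+\rho_i$. Each later edge, into level $l$, has standard deviation at most $\rho_{l-1}+\rho_l$.

Sum (7) along the path, using $\alpha_{l-1}\le2\alpha_l$ and $2^l\le n$. Its weight is at least
$$V(a)-V(b)+g_j-7\sqrt{\frac{(g_j)_+\lambda_j}n}-7\sigma\sqrt{\frac{\lambda_i}n}-C_1\sum_{l=i}^J\frac{\lambda_l}{\sqrt{2^ln}},$$
where $C_1$ is absolute. There are two cases.

- If $g_j\ge0$, then $g_j-7\sqrt{g_j\lambda_j/n}\ge-13\lambda_j/n$.
- If $g_j<0$, then $j=J$, and $g_j\ge-\alpha_J\ge-8\lambda_J/n$ because $2^J>n/4$.

In both cases the loss is at most a constant times one term of the sum. Since $\lambda_{i+t}\le(1+t/2)\lambda_i$, the sum is at most a constant times its first term. Hence, for every $i\le J$,
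$$V(a)-V(\hat c)\le7\sigma\sqrt{\lambda_i/n}+C_2\lambda_i/\sqrt{2^in}. \tag{8}$$

*Step 4: the starting level.* Let $i$ be the least integer with $2^i\ge\Lambda/\sigma^2$, or $J$ if that is smaller. Then $2^i\le2\Lambda/\sigma^2$. With $X=4wkR/(\delta\sigma)$, both $\Lambda$ and $8kR/(\delta\sigma^2)$ are at most $X^2$. So $\lambda_i\le2w\ln X^4=8\Lambda$.

If $2^i\ge\Lambda/\sigma^2$, then $\lambda_i/\sqrt{2^in}\le8\sigma\sqrt{\Lambda/n}$. Otherwise $i=J$, and this quantity is at most $16\Lambda/n$. Substituting in (8) proves (ii). □

### A.7 Proposition 3

(i) Use the arcs of A.3, with $s$ uniform. For each $j\ge1$, add two high visitors of arc $j$, one of each color $\pm1$. Index them so that color $s_j$ comes first. In condition $j$, draw $Y\in\{\pm1\}$ with $\mathbb E[Y\mid s]=8\epsilon s_j$, and let the $K$ documents of color $Y$ be relevant. We reveal $s$ and the colors to the procedure and to its action.

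The step size $\eta_j$ has value $\frac34+2\epsilon$. Now let a ranking begin with a document of color $g$, where uncolored documents count as $g=0$. Its reciprocal rank is at most $\frac34+\frac14gY$. Any action thus has value at most $\frac34+2\epsilon\hat g_j$, where $\hat g_j=\mathbb E[gs_j]$.

Regret at most $\epsilon$ forces $\hat g_j\ge\frac12$. Here $\mathbb E_0L_j^2\le e^{64n\epsilon^2}$, so (5) gives $\frac14\le e^{32n\epsilon^2}/\sqrt K$, which is the claim.

(ii) Add two documents with $\psi=\pm\chi_1$ and colors $\pm1$. They occupy the top two places at $\eta_1$ and $\eta_2$, in opposite orders. Let the document of color $Y$ be relevant, and compare the two conditions $\mathbb EY=\pm8\epsilon$.

As in (i), success forces $\mathbb Eg\ge\frac12$ in one condition and $\mathbb Eg\le-\frac12$ in the other. The Kullback–Leibler divergence per query is at most the $\chi^2$ divergence, which is $256\epsilon^2/(1-64\epsilon^2)\le384\epsilon^2$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-384n\epsilon^2}$. □

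### A.8 Corollary 1

*Upper bounds.* Each pair of documents exchanges places at most twice, so a query's ranking changes fewer than $N^2$ times along the grid. If $d$ queries are pseudo-shattered, then $2^d\le dN^2+1$, so $d=O(\log N)$.

A $[0,1]$-valued class of pseudo-dimension $d$ has all its means estimated within $\epsilon/4$, with probability $1-\delta$, from $O((d+\ln(1/\delta))/\epsilon^2)$ samples (Li et al., 2001). Deploy the empirical best if it exceeds Skip by more than $\epsilon/2$. This procedure succeeds, which gives the first two rows. The last two rows follow from Proposition 1(i) and Theorem 2 with $\sigma=1$.

*Lower bounds.* Proposition 3(ii) gives $\Omega(\epsilon^{-2}\ln(1/\delta))$ in every row.

For the first two rows, apply Theorem 1 with gain $2\epsilon$ and $K=\lfloor(N-k-m-22)/2\rfloor\ge N/4$. For the last two, apply Proposition 3(i) with $K=\min\{R,\lfloor(N-m-20)/2\rfloor\}\ge R/4$.

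Since $\delta\le1/8$, the larger of $\ln(K/16)$ and $\ln(1/(4\delta))$ is at least a constant times $\ln(K/\delta)$. □
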